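\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathrm{V}}

\begin{document}

\title{\Large\bf On the Undecidability of Admissibility among Unbiased Estimators in Bipartite Incidence Graph Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bipartite incidence graph sampling offers many linear unbiased estimators of a total, and it has been left open which of them are admissible. We prove that no algorithm can tell. Fix any $n\ge 2$, and draw a simple random sample of $n$ units from a frame of arbitrary finite size. Suppose the study variable is real-valued and the ancestors of the observed study units are known. It is then undecidable whether a given Horvitz-Thompson type estimator with positive rational coefficients is admissible, either among all unbiased estimators or among the zero-invariant analytic ones. For $n=1$ every such estimator is admissible. In ordinary finite-population sampling, with the design as part of the input, it is likewise undecidable whether a linear unbiased estimator with rational coefficients is admissible among unbiased estimators.
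\end{abstract}

\section{Introduction}

Godambe (1955) showed that a finite-population total has in general no best linear unbiased estimator. This raised the question of which estimators at least cannot be uniformly improved. The estimator of Horvitz and Thompson (1952), or HTE, is one of them, both among linear unbiased estimators (Godambe, 1960; Roy and Chakravarti, 1960) and among all unbiased estimators (Godambe and Joshi, 1965). Joshi (1971) refuted a conjecture of Hanurav that, under a mild restriction, every estimator is admissible among the unbiased estimators of its own expectation. Particular estimators continue to be treated case by case (e.g., Karwa and Airoldi, 2023; Aronow and Lopatto, 2026).

The question arises with more force in \emph{bipartite incidence graph sampling} (BIGS), where several sampling units may lead to the same study unit. Birnbaum and Sirken (1965) proposed three different unbiased estimators for this situation. All three belong to the family of \emph{HT-type estimators} (Zhang, 2021; Patone and Zhang, 2020), in which the coefficient of a study unit depends on which of the sampling units leading to it were selected.

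Garc\'ia-Segador and Zhang (2024), the closest earlier work, began the study of admissibility in BIGS. They introduce the class $D^{**}$ of unbiased, zero-invariant and analytic estimators, and give linear-algebraic conditions for admissibility and for inadmissibility in it. They list the status of HT-type estimators as unknown, and pose the problem of delineating the admissible members of $D^{**}$.

We show that this problem has no effective solution. Under simple random sampling of any fixed size $n\ge2$, no algorithm decides whether an HT-type estimator is admissible, in $D^{**}$ or among all unbiased estimators. The same holds for linear unbiased estimators in the classical setting of Godambe and Joshi (1965), when the design is part of the input. In both cases the study variable is real-valued and the size of the frame is not bounded in advance. The input is only a finite table of rational numbers, and the variance of the estimator is an explicit quadratic form.

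This contrasts with what is known in neighbouring problems. LaMotte (1982) characterises admissibility when the competitors are also linear. For a normal mean vector, Cohen (1966) determines by a symmetry and eigenvalue condition which linear estimators are admissible against all competitors. Our results rule out any comparably checkable criterion for sampling. They do not conflict with characterisations through limits of priors or nonstandard priors (Stein, 1955; Duanmu et al., 2021), which supply no algorithm. We know of no earlier undecidability result for the admissibility of linear estimators.

Section 2 fixes the notation and recalls the undecidable problem from which we start. Section 3 presents the reduction and the two theorems. Section 4 discusses their scope and what remains open. All proofs are in Appendix \ref{sec:proof}.

\section{Basic concepts}

Let $F$ be a known finite frame of \emph{sampling units}, and $\Omega$ a finite set of \emph{study units}. A bipartite graph $\mathcal B=(F,\Omega;H)$ assigns to each $\kappa\in\Omega$ a non-empty set $\beta_\kappa\subseteq F$ of \emph{ancestors}. Each $\kappa$ carries a value $y_\kappa\in\R$, and we wish to estimate $\theta=\sum_{\kappa\in\Omega}y_\kappa$. An initial sample $s\subseteq F$ is drawn by a design $p(s)$ with positive inclusion probabilities. It reveals the units $\Omega_s=\{\kappa:\beta_\kappa\cap s\ne\emptyset\}$ and their values. We write $I_\gamma(s)$ for the indicator that $s$ meets $\gamma\subseteq F$, and SRS for simple random sampling without replacement.

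We follow the terminology of Garc\'ia-Segador and Zhang (2024).
\begin{itemize}
\item Given \emph{graph knowledge}, an estimator may depend on $s$, the observed values and all of $\mathcal B$. Ordinary finite-population sampling is the case of one known graph, with $\Omega=F$ and $\beta_i=\{i\}$.
\item Given \emph{ancestry knowledge}, an estimator may depend only on $s$ and $\{(\kappa,\beta_\kappa,y_\kappa):\kappa\in\Omega_s\}$. The graph, including the set $\Omega$, is then part of the unknown parameter.
\end{itemize}
The class $D$ contains all estimators that are unbiased for every $(\mathcal B,y)$. No regularity is imposed on them. The subclass $D^*$ contains the \emph{zero-invariant} ones, which vanish when $\Omega_s=\emptyset$ and do not change when units with $y_\kappa=0$ are deleted from the graph. The class $D^{**}$ contains the members of $D^*$ that are real-analytic in the observed values.

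An estimator $e$ \emph{dominates} $e_0$ if $\V(e)\le\V(e_0)$ for all $(\mathcal B,y)$, with strict inequality somewhere. We call $e_0$ \emph{admissible} in a class if no member of that class dominates it. When $e_0$ and $e_0+d$ are both unbiased,
\begin{equation}\label{eq:diff}
\E(d)=0\qquad\text{and}\qquad \V(e_0+d)-\V(e_0)=\E(d^2)+2\E(d\,e_0).
\end{equation}

\begin{definition}
An \emph{HT-type estimator} has the form
\begin{equation}\label{eq:HT}
e_0(s)=\sum_{\kappa\in\Omega_s}w_{\beta_\kappa}(s)\,y_\kappa ,
\end{equation}
where $w_\beta(s)$ depends on $s$ only through $s\cap\beta$, vanishes if $s\cap\beta=\emptyset$, and has expectation one. It is \emph{rational} if all $w_\beta(s)$ are rational, and \emph{positive} if $w_\beta(s)>0$ whenever $s$ meets $\beta$.
\end{definition}

Every such estimator lies in $D^{**}$. Letting the coefficients depend on the label $\kappa$ as well would only enlarge the family. The HTE has $w_\beta^{HT}=I_\beta/\E(I_\beta)$. Under SRS of size $n$, the multiplicity estimator of Birnbaum and Sirken (1965) has
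\[
w_\beta^{M}(s)=\frac{|F|}{n}\,\frac{|s\cap\beta|}{|\beta|}.
\]
Each use of the coefficient $w^{HT}_\beta$ places a linear constraint on all possible improvements.

\begin{lemma}\label{lem:orth}
Let $e_0$ and $e_0+d$ be unbiased, with $\V(e_0+d)\le\V(e_0)$ everywhere.
\begin{itemize}
\item[i)] Suppose that, on a given graph, $e_0=w^{HT}_{\beta_\kappa}y_\kappa+e_1$, where $e_1$ does not depend on $y_\kappa$. Then $\E(d\,I_{\beta_\kappa})=0$ on that graph, for all $y$.
\item[ii)] Assume ancestry knowledge, and let $e_0$ be HT-type with $w_\gamma=w_\gamma^{HT}$ for some $\gamma$. Then $\E(d\,I_\gamma)=0$ for all $(\mathcal B,y)$.
\end{itemize}
\end{lemma}

The source of undecidability will be the following problem about planar dynamics.

\begin{definition}
An \emph{affine system} $\mathcal M$ is a finite non-empty list of disjoint closed unit squares $Q_t\subset\R^2$ with integer corners, each with an affine map $f_t:\R^2\to\R^2$ that has rational coefficients. An \emph{orbit} is a sequence $(z_l,t_l)$ with $z_l\in Q_{t_l}$ and $z_{l+1}=f_{t_l}(z_l)$. The system is \emph{immortal} if it has an orbit indexed by all $l\ge0$, and \emph{mortal} otherwise.
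\end{definition}

\begin{proposition}[Kari, 2008]\label{prop:kari}
No algorithm decides whether a given affine system is immortal.
\end{proposition}

See Aubrun and Kari (2013, Section 4) for this formulation. It rests on the theorem of Hooper (1966) on immortal configurations of Turing machines. Blondel et al.\ (2001) used that theorem earlier to prove undecidability of stability for piecewise affine maps.

\section{Undecidability in classes of unbiased estimators}

An unbiased estimator can be altered by adding an amount on one sample and subtracting it on an equally likely one, provided the amount depends only on values observed in both. The next definition expresses when several such transfers together never raise the variance.

\begin{definition}
A \emph{transfer problem} consists of finite non-empty sets $J$ and $A$ and, for each $a\in A$, a proper subset $U_a\subset J$ and a linear form $\ell_a(Y)=\sum_{j\in J}\ell_{aj}Y_j$ with rational coefficients. A \emph{solution} is a family of functions $d_a:\R^J\to\R$ such that $d_a$ depends only on $(Y_j)_{j\in U_a}$ and
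\begin{equation}\label{eq:transfer}
\sum_{a\in A}d_a(Y)\,\ell_a(Y)\ \ge\ \sum_{a\in A}d_a(Y)^2\qquad\text{for all }Y\in\R^J .
\end{equation}
The problem is \emph{rigid} if its only solution is identically zero.
\end{definition}

We call the left side of \eqref{eq:transfer} the \emph{gain} and the right side the \emph{cost}. Every solution vanishes at $Y=0$. Halving a solution gives another, for which \eqref{eq:transfer} is strict wherever the solution is non-zero.

\begin{example}
Let $J=A=\{1,2\}$ and $U_a=\{a\}$. If $\ell_1=2Y_1-Y_2$ and $\ell_2=2Y_2-Y_1$, then $d_a=Y_a$ is a solution. If instead $\ell_1=-\ell_2=Y_1-Y_2$, the gain vanishes on the line $Y_1=Y_2$. Both functions then vanish on that line, and hence everywhere, so the problem is rigid.
\end{example}

The main step of the paper is to encode affine systems in transfer problems.

\begin{proposition}\label{prop:main}
From any affine system $\mathcal M$ one can compute a transfer problem that is rigid if $\mathcal M$ is immortal, and has a non-zero real-analytic solution if $\mathcal M$ is mortal.
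\end{proposition}

The idea is to represent each step of $\mathcal M$ by a linear subspace, on which the gain is the decrease of a potential along that step. A potential that always decreases exists when the system is mortal.

\begin{lemma}\label{lem:pot}
If $\mathcal M$ is mortal, there is a polynomial $\phi\le0$ on $\R^2$ such that $\phi(z)-\phi(f_t(z))>3$ for all $t$ and all $z\in Q_t$.
\end{lemma}

The difficulty is that \eqref{eq:transfer} must hold on all of $\R^J$, whereas the dynamics occupy only a union of subspaces. We need further transfers that gain as much as necessary off this union and lose arbitrarily little on it. Their number must be fixed before we know how long the orbits are. We obtain them from a variant of the shrinkage field of James and Stein (1961), with finite differences in place of the divergence. Let $\mathbf e_1,\dots,\mathbf e_{20}$ be the standard basis of $\R^{20}$.

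\begin{lemma}\label{lem:stein}
For every $\delta>0$ there are $M\ge1$ and a real-analytic map $h:\R^{20}\to\R^{20}$ such that, for all $b\in\R^{20}$ and $r\in\R$,
\[
|h(b)|^2\le\frac{M^2}{1+|b|^2}\qquad\text{and}\qquad
r\sum_{i=1}^{20}\big\{h_i(b+r\mathbf e_i)-h_i(b-r\mathbf e_i)\big\}\ \ge\ \frac{r^2-\delta r^4}{1+r^2+|b|^2}.
\]
\end{lemma}

When the system is immortal, no potential can cover the cost along a two-sided infinite orbit, so every solution vanishes there. The construction then forces it to vanish everywhere. This contrast between one dimension and many is inspired by the link between admissibility and recurrence due to Brown (1971). A transfer problem can also be read as a bet among differently informed parties, as in the literature on common priors (Samet, 1998).

\subsection{Given graph knowledge}

With a known graph, undecidability already occurs in ordinary finite-population sampling. Take the population to be the disjoint union $J\cup A$, with values $Y_j$ on $J$ and $y_a$ on $A$. Give probability $p=1/(2|A|+1)$ to each of the samples $J$, $s_a=U_a\cup\{a\}$ and $s_a'=J\cup\{a\}$, for $a\in A$. The linear estimator
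\begin{equation}\label{eq:fp}
e_0(s_a)=\frac{y_a}{2p},\qquad e_0(s'_a)=\frac{y_a}{2p}+\ell_a(Y),\qquad
e_0(J)=\frac1p\sum_{j\in J}Y_j-\sum_{a\in A}\ell_a(Y)
\end{equation}
is unbiased, and it turns out to be admissible exactly when the transfer problem is rigid.

\begin{theorem}\label{th:fp}
Consider finite-population sampling with $y\in\R^N$. There is no algorithm which, given $N$, a design with rational probabilities and a linear unbiased estimator of the total with rational coefficients, decides whether the estimator is admissible among all unbiased estimators. The same holds for admissibility among the measurable, the continuous or the real-analytic unbiased estimators.
\end{theorem}

\subsection{Given ancestry knowledge}

The design in Theorem \ref{th:fp} is tailored to the transfer problem, and its samples are large. In BIGS the ancestor sets can carry all of this structure, so that SRS of a fixed size suffices.

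Fix $n\ge2$ and a transfer problem. Let
\[
F=J\cup\big(A\times\{1,\dots,n\}\times\{+1,-1\}\big),
\]
and let $p=\binom{|F|}{n}^{-1}$ be the probability of each sample. For $a\in A$ and $\sigma\in\{\pm1\}^n$, call $s_{a,\sigma}=\{(a,l,\sigma_l):1\le l\le n\}$ a \emph{block sample}. Write $s_a^+$ and $s_a^-$ for the two block samples with constant signs. The variable $Y_j$ will be the total over the study units whose ancestor set is
\[
\gamma_j=\{j\}\ \cup\ \bigcup_{a\in A}s_a^+\ \cup\bigcup_{a:\,j\in U_a}s_a^- .
\]
These sets are distinct and have more than $n$ elements. Let $\mathcal G$ be the family of non-empty subsets of $F$ that have at most $n$ elements and are not block samples. For a rational $\epsilon>0$, define $e_0$ by \eqref{eq:HT} with
\begin{equation}\label{eq:weights}
w_\beta=\begin{cases}
w^{HT}_\beta & \text{if }\beta\in\mathcal G,\\[2pt]
\big(1-\epsilon p\sum_a\ell_{aj}\big)\,w^M_\beta+\epsilon\sum_a\ell_{aj}\,\mathbf 1\{s\cap\beta=s_a^+\} & \text{if }\beta=\gamma_j,\\[2pt]
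w_\beta^M & \text{otherwise.}
\end{cases}
\end{equation}
Since $s\cap\gamma_j=s_a^+$ exactly when $s=s_a^+$, each $w_\beta$ has expectation one. We choose $\epsilon$ small enough to make $e_0$ positive, which can be done effectively. Thus every study unit is weighted as in the HTE, or as in the multiplicity estimator up to an arbitrarily small perturbation.

\begin{theorem}\label{th:bigs}
Assume ancestry knowledge, real values $y_\kappa$, and SRS of a fixed size $n\ge2$. From any affine system $\mathcal M$ one can compute a frame $F$ and a positive rational HT-type estimator $e_0$ such that
\begin{itemize}
\item[i)] if $\mathcal M$ is immortal, then $e_0$ is admissible in $D$;
\item[ii)] if $\mathcal M$ is mortal, then $e_0$ is dominated by a member of $D^{**}$.
\end{itemize}
Hence, for any class $\mathcal D$ with $D^{**}\subseteq\mathcal D\subseteq D$, no algorithm decides from $F$ and the table of coefficients whether a positive rational HT-type estimator is admissible in $\mathcal D$.
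\end{theorem}

The condition $n\ge2$ is sharp. An HT-type estimator necessarily has $w_{\{i\}}=w^{HT}_{\{i\}}$ for each $i\in F$. If $n=1$, Lemma \ref{lem:orth} therefore gives $d(\{i\})=0$ for all $i$, so every HT-type estimator is admissible in $D$. For $n\geq 3$, negative values are not needed.

\begin{proposition}\label{prop:pos}
For $n\ge3$, Theorem \ref{th:bigs} remains true when unbiasedness and domination are defined over non-negative values $y_\kappa$ only.
\end{proposition}

Theorem \ref{th:bigs} also limits two natural ways of proving admissibility. One is to compare only with linear competitors. Let $L\subseteq D^{**}$ be the class of unbiased estimators \eqref{eq:HT} in which $w_\beta$ may depend on the whole sample $s$. The other is to collect sufficient conditions until all admissible estimators are covered.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{th:bigs}, consider the positive rational HT-type estimators on all finite frames.
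\begin{itemize}
\item[i)] Their admissibility in $L$ is decidable, and some of them are admissible in $L$ but inadmissible in $D^{**}$.
\item[ii)] Those that are admissible in $D$ cannot be enumerated by an algorithm. Hence any computably axiomatised theory whose assertions of such admissibility are all true fails to prove it for some admissible estimator.
\end{itemize}
\end{corollary}

Finally, the classes $D^*$ and $D^{**}$ are the same at both levels of knowledge. Indeed, a zero-invariant estimate is unchanged if the unobserved values are set to zero and their units are then deleted, and ancestry knowledge determines the remaining graph. So admissibility in these two classes is undecidable given graph knowledge too.

This is at odds with Theorem 1 of Garc\'ia-Segador and Zhang (2024), according to which every admissible member of $D^*$ is sufficient, that is, constant over initial samples with the same $\Omega_s$. That implication does not hold. Their zero-invariant Rao-Blackwellization averages over a set of samples that depends on whether unobserved values are zero, so it need not produce an estimator. The multiplicity estimator, which in general is not sufficient, is a counterexample. It is a linear combination of the $I_{\{i\}}$, so Lemma \ref{lem:orth} gives $\E(d\,e_0)=0$, and \eqref{eq:diff} shows that it is admissible in $D^*$. None of our proofs relies on the results of that paper.

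\section{Concluding remarks}

We have shown that the admissible HT-type estimators cannot be delineated by any computable criterion, even when only two sampling units are selected. Requiring competitors to be zero-invariant and analytic does not help, whereas restricting them to the linear class $L$ does. Table \ref{tab:sum} collects these results. By Theorem \ref{th:fp}, the corresponding classification problem for ordinary finite populations is unsolvable as well.

\begin{table}[ht]
\centering
\caption{Admissibility of rational HT-type estimators, given ancestry knowledge and SRS}
\begin{tabular}{c|c|c}\hline
Sample size & In $L$ & In $D^{**}$, $D^*$ or $D$\\ \hline
$n=1$ & Always admissible & Always admissible\\ \hline
Any fixed $n\ge2$ & Decidable & Undecidable\\ \hline
\end{tabular}\label{tab:sum}
\end{table}

The estimators we construct are not meant for use, and the theorems say nothing against any particular estimator in current practice. They show that a checkable necessary and sufficient condition must be confined to a narrower family of estimators or designs.

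Our reduction uses frames of unbounded size, values from an unbounded continuum, and unbiased competitors. We do not know whether undecidability persists for a frame of fixed size, for counting problems with $y_\kappa\equiv1$ and unknown $\Omega$, or for mean squared error against biased competitors. It would also be useful to settle the symmetric case, where $w_\beta(s)$ depends only on $|\beta|$ and $|s\cap\beta|$.

\appendix
\section{Proofs}\label{sec:proof}

\noindent Proof of Lemma \ref{lem:orth}.
\begin{proof}
i) Write $I=I_{\beta_\kappa}$. Since $\E(d)=0$, we have $\E(dI)=-\E\{d(1-I)\}$. This does not depend on $y_\kappa$, which is unobserved when $I=0$. By \eqref{eq:diff},
\[
0\ \ge\ \E(d^2+2de_1)+2y_\kappa\frac{\E(dI)}{\E(I)}\ \ge\ -\E(e_1^2)+2y_\kappa\frac{\E(dI)}{\E(I)} .
\]
Letting $y_\kappa\to+\infty$ gives $\E(dI)\le0$, and letting $y_\kappa\to-\infty$ gives $\E(dI)\ge0$.

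ii) Add a new study unit with ancestor set $\gamma$. The data from samples that miss $\gamma$ are unchanged, and hence so is $\E(dI_\gamma)=-\E\{d(1-I_\gamma)\}$. Now apply i) to the enlarged graph.
\end{proof}

\noindent Proof of Lemma \ref{lem:pot}.
\begin{proof}
By compactness, there is $k$ such that $\mathcal M$ has no orbit with $k$ points. By compactness again, this stays true when each $Q_t$ is replaced by a sufficiently small closed neighbourhood $Q'_t$. Let $g_t:\R^2\to[0,1]$ be continuous, equal to one on $Q_t$ and zero outside $Q_t'$. Define continuous functions by
\[
\phi_0=0,\qquad \phi_{l+1}(z)=\max_t\, g_t(z)\{1+\phi_l(f_t(z))\}.
\]
By induction, $0\le\phi_l\le l$, and $\phi_{l+1}(z)\ne\phi_l(z)$ only if the enlarged system has an orbit with $l+1$ points starting at $z$. Hence $\phi_{k+1}=\phi_k$, so that $\phi_k(z)\ge1+\phi_k(f_t(z))$ on $Q_t$. Take $\phi=-P^2$, where $P$ is a polynomial that is uniformly close enough to $2\sqrt{k-\phi_k}$ on the compact set $\bigcup_t\{Q_t\cup f_t(Q_t)\}$.
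\end{proof}

\noindent Proof of Lemma \ref{lem:stein}.
\begin{proof}
Let $M=\max(1,253/\delta)$ and
\[
h(b)=b\,\varphi(|b|^2),\qquad \varphi(\tau)=\{(1+\tau)(1+\tau/M^2)\}^{-1/2}.
\]
The bound on $|h|^2$ is immediate. Note that $\varphi$ is decreasing, $\tau\varphi(\tau)$ is increasing, and $\varphi(\tau)\ge1/(1+\tau)$.

Let $\Delta$ be the left side of the second inequality. It is even in $r$ and in each $b_i$, and vanishes at $r=0$. So assume $r>0$ and all $b_i\ge0$. Put $\tau=r^2+|b|^2$ and $\tau_i^\pm=\tau\pm2rb_i$. Then
\[
h_i(b+r\mathbf e_i)-h_i(b-r\mathbf e_i)=2r\varphi(\tau_i^+)-(b_i-r)\{\varphi(\tau_i^-)-\varphi(\tau_i^+)\}.
\]
Since $\tau\le\tau_i^+\le2\tau$, the two monotonicity properties give
\[
2\varphi(\tau_i^+)\ge\varphi(\tau),\qquad
0\le\varphi(\tau_i^-)-\varphi(\tau_i^+)\le\varphi(\tau_i^-)\Big(1-\frac{\tau_i^-}{\tau_i^+}\Big)\le\frac{4rb_i}{\tau}\varphi(\tau_i^-).
\]
Therefore
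\[
\Delta\ge 20r^2\varphi(\tau)-rT,\qquad\text{where}\quad T=\sum_{i:\,b_i>r}\frac{4rb_i}{\tau}(b_i-r)\varphi(\tau_i^-).
\]

If $|b|\ge3r$, then $\tau_i^-\ge 2\tau/5$. Hence $\varphi(\tau_i^-)\le\frac52\varphi(\tau)$, and $T\le10r\varphi(\tau)$.

If $|b|<3r$, then $\tau<10r^2$. Since $(b_i-r)^2\le\tau_i^-\le\tau$, we have $(b_i-r)\varphi(\tau_i^-)\le\sqrt{\tau/(1+\tau)}$. Also $\sum_{i:\,b_i>r}rb_i\le\tau$. Thus
\[
T\le4\sqrt{\tau/(1+\tau)}=4\sqrt{\tau(1+\tau/M^2)}\,\varphi(\tau).
\]
When $\tau\le M^2$, this is at most $4\sqrt{20}\,r\varphi(\tau)\le18r\varphi(\tau)$. When $\tau>M^2$, we have $r>M/\sqrt{10}$ and $1+\tau<20r^2$, so
\[
rT\le4r\le\frac{80\sqrt{10}}{M}\,\frac{r^4}{1+\tau}\le\frac{\delta r^4}{1+\tau}.
\]
In every case $\Delta\ge(r^2-\delta r^4)/(1+\tau)$.
\end{proof}

\noindent Proof of Proposition \ref{prop:main}.
\begin{proof}
We first construct the transfer problem and then treat the two cases.

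\paragraph{Construction.} Rescale the plane so that $Q_t=\mu_t+[-1,1]^2$. For $v=(c,\bar v)\in\R\times\R^2$, put $\zeta=\zeta_t(v)=\bar v-c\mu_t$. Let $\hat f_t$ be the linear map of $\R^3$ with $\hat f_t(c,cz)=(c,cf_t(z))$.

For each $t$, introduce two \emph{step modes} $(t,\iota)$ with $\iota\in\{0,1\}$, and four \emph{corner modes} $(t,\sigma)$ with $\sigma\in\{\pm1\}^2$. Add a single \emph{idle mode}. Let $X$ be the direct sum of one copy of $\R^3$ per mode. Write $[m;v]$ for the point of $X$ that equals $v$ in mode $m$ and zero elsewhere.

An \emph{observer} $o$ is given by two linear maps on $X$, its \emph{view} $P_o$ and its \emph{residual} $R_o$. The \emph{main observers} are $L_0$ and $L_1$, with scalar residuals, and one observer $C_t$ for each $t$, with residual in $\R\times\R^2\times\R^2$. Their views lie in $\R^3$. Table \ref{tab:obs} defines these maps mode by mode.

\begin{table}[ht]
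\centering
\caption{Main observers at the point $[m;v]$. All views and residuals not listed are zero.}
\begin{tabular}{c|c|c|c}\hline
Mode $m$ & Observer & View & Residual\\ \hline
Step $(t,\iota)$ & $L_\iota$ & $v$ & $c$\\
 & $L_{1-\iota}$ & $\hat f_t v$ & $-c$\\
 & $C_t$ & $v$ & $(-c,-\zeta,0)$\\ \hline
Corner $(t,\sigma)$ & $C_t$ & $v$ & $(c,\zeta,\zeta-c\sigma)$\\ \hline
Idle & each main observer & $v$ & $0$\\ \hline
\end{tabular}\label{tab:obs}
\end{table}

A \emph{guard} is a pair $g=(u_g,r_g)$ of linear forms on $X$. We use all guards of the following two kinds.
\begin{itemize}
\item[(G1)] $u_g$ and $r_g$ are coordinates of $X$ that belong to different modes.
\item[(G2)] $r_g$ is a coordinate of the idle mode, and $u_g$ is $r_g$ plus the sum of the $c$-coordinates of all step modes.
\end{itemize}
Let $X_0=\{x:u_g(x)r_g(x)=0\text{ for all }g\}$. The guards (G1) allow at most one mode to be non-zero, and (G2) then exclude the idle mode. Hence
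\begin{equation}\label{eq:X0}
X_0=\{[m;v]: m\text{ is a step or corner mode},\ v\in\R^3\}.
\end{equation}
Each guard supplies 40 further observers $(g,i,\pm)$, $1\le i\le20$, all with view $u_g$ and residual $r_g$.

The variable of the transfer problem is
\[
Y=\big(k_*,(k_o)_o\big)\in X\times\prod_o\ker P_o ,
\]
and we say that $Y$ \emph{lies over} $x=k_*+\sum_ok_o$. Choosing a rational basis of each factor identifies this space with $\R^J$. Let $A$ have one element $a$ for each observer $o$ and each component of its residual. Let $\ell_a(Y)$ be that component of $R_ox$, and let $U_a$ consist of all coordinates except those of $k_o$. This is a proper subset, since $\dim X>3$.

All of this is computable from $\mathcal M$. A solution is now a family of vector-valued functions $d_o$, where $d_o$ does not depend on $k_o$, such that
\begin{equation}\label{eq:vec}
\sum_od_o(Y)\cdot R_ox\ \ge\ \sum_o|d_o(Y)|^2\qquad\text{whenever $Y$ lies over $x$.}
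\end{equation}

\paragraph{Case 1: $\mathcal M$ is immortal.} Let $(d_o)$ be any solution. If $Y$ lies over $x$ and $P_ox'=P_ox$, then adding $x'-x$ to $k_o$ gives a point $Y'$ over $x'$ with $d_o(Y')=d_o(Y)$. We call this an \emph{$o$-move}. Call $x$ \emph{null} if all $d_o$ vanish at every $Y$ over $x$. We shall use two facts. By \eqref{eq:vec}, $x$ is null if the gain vanishes over it. And if $x$ is null, an $o$-move shows that $d_o$ vanishes over every point with the same view $P_ox$.

The origin is null. So the observers of a guard $g$ have $d_o=0$ wherever $u_g=0$, and they contribute no gain wherever $u_gr_g=0$. In particular, only the main observers contribute gain over $X_0$.

By compactness, a subsequence of the shifts of an infinite orbit converges to an orbit $(z_l,t_l)$ indexed by all $l\in\mathbb Z$. Fix $c\ne0$, and put
\[
v_l=(c,cz_l),\qquad x_l=[(t_l,\,l\bmod2);v_l].
\]
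Read the index of $L_l$ modulo 2. The observer $L_{l+1}$ has the view $v_{l+1}$ at both $x_l$ and $x_{l+1}$. Start from any $Y^0$ over $x_0$, and make $L_{l+1}$-moves between $x_l$ and $x_{l+1}$, forwards and backwards. This gives points $Y^l$ over $x_l$, and numbers $\alpha_l$, with
\[
d_{L_l}(Y^l)=\alpha_l,\qquad d_{L_{l+1}}(Y^l)=\alpha_{l+1}\qquad(l\in\mathbb Z).
\]

Fix $l$ and write $t=t_l$ and $\zeta=c(z_l-\mu_t)$. For each $\sigma$, make a $C_t$-move from $Y^l$ to a point over $[(t,\sigma);v_l]$. Only $C_t$ contributes gain there, so
\[
d_{C_t}(Y^l)\cdot(c,\zeta,\zeta-c\sigma)\ge0 .
\]
Since $z_l\in Q_t$, the vector $\zeta$ is a convex combination of the four vectors $c\sigma$. Averaging gives $d_{C_t}(Y^l)\cdot(c,\zeta,0)\ge0$. Thus the gain of $C_t$ at $Y^l$ is at most zero, and \eqref{eq:vec} yields
\begin{equation}\label{eq:chain}
c(\alpha_l-\alpha_{l+1})\ \ge\ \sum_o|d_o(Y^l)|^2\ \ge\ \alpha_l^2+\alpha_{l+1}^2 .
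\end{equation}
By \eqref{eq:chain}, the sequence $(\alpha_l)$ is monotone and bounded, and its limits at both ends are zero. It therefore vanishes identically, and so do all $d_o(Y^0)$. Hence $x_0$ is null for every $c\ne0$.

It remains to spread this conclusion, in three steps.
\begin{enumerate}
\item A guard (G2) has $u_g(x_0)=c$. Its view thus takes every real value at null points, so its observers have $d_o\equiv0$.
\item At an idle point $[\text{idle};v]$, the main residuals vanish and $u_gr_g=0$ for all guards (G1). By step 1, the point is null. Since $v$ is arbitrary, all main observers have $d_o\equiv0$.
\item Only the guards (G1) remain, so every point on a coordinate axis of $X$ is null. Their views take every real value on these axes, so their observers also have $d_o\equiv0$.
\end{enumerate}
The problem is therefore rigid.

\paragraph{Case 2: $\mathcal M$ is mortal.} We construct a solution. The constants chosen below affect only this solution and not the transfer problem.

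\emph{Choice of constants.} Take $\phi$ from Lemma \ref{lem:pot}. By continuity and $\phi\le0$, there is $\eta\in(0,1)$ such that, for all $t$,
\begin{equation}\label{eq:near}
\phi(z)-\vartheta\,\phi(f_t(z))>3\qquad\text{if }|z-\mu_t|_\infty\le1+\eta\text{ and }\vartheta\ge1-\eta .
\end{equation}
Choose an integer $q\ge2$ with $2q-1\ge\deg\phi$, so large that, for all $t$,
\begin{equation}\label{eq:far}
\tfrac12|z-\mu_t|_\infty^{2q}>3-\phi(z)\qquad\text{if }|z-\mu_t|_\infty\ge1+\eta .
\end{equation}
Then choose $\nu>0$ so small that, for all $t$,
\begin{equation}\label{eq:nu}
(1+\nu|f_t(z)|^2)^{1-q}\ge1-\eta\qquad\text{if }|z-\mu_t|_\infty\le1+\eta .
\end{equation}
On $\R^3$ put $\|v\|^2=c^2+\nu|\bar v|^2$. On $X$ take a Euclidean norm, scaled so that $\|P_ox\|\le|x|$ for all main observers and $u_g(x)^2+r_g(x)^2\le|x|^2$ for all guards.

Define a linear function $b=b(Y)\in\R^{20}$ by
\[
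b_i=\sum_g\big\{r_g(k_{(g,i,-)})-r_g(k_{(g,i,+)})\big\}.
\]
Then $b$ does not depend on $k_o$ for any main observer $o$. Moreover, $b\pm r_g(x)\mathbf e_i$ does not depend on $k_{(g,i,\pm)}$. All gains and costs will be compared with
\[
S=|x|^{2q}\rho(|x|,b),\qquad\text{where}\quad\rho(\lambda,b)=\frac{(1+\lambda^2)^{2-q}}{1+\lambda^2+|b|^2}.
\]

\emph{The main observers.} Define homogeneous polynomial maps of degree $2q-1$ by
\[
\psi_{L_0}(v)=\psi_{L_1}(v)=c^{2q-1}\phi(\bar v/c),\qquad
\psi_{C_t}(v)=\big(3c^{2q-1},\,-\tfrac12\zeta^{2q-1},\,2q\,\zeta^{2q-1}\big),
\]
where powers of $\zeta=\zeta_t(v)$ are taken componentwise. Put
\[
d_o(Y)=\rho(\|P_ox\|,b)\,\psi_o(P_ox).
\]
This is analytic and does not depend on $k_o$. Since $\lambda^{2q-2}\rho(\lambda,b)\le1$ and $\lambda^{2q}\rho(\lambda,b)$ increases with $\lambda$, the cost $|d_o|^2$ is at most a constant times $S$.

For $x\ne0$, let $\xi=x/|x|$, $\omega_1=1/(1+|x|^2)$ and $\omega_2=(1+|b|^2)/(1+|x|^2+|b|^2)$. Then $\rho(\lambda|x|,b)/\rho(|x|,b)$ equals
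\[
\rho_\omega(\lambda)=\{\omega_1+(1-\omega_1)\lambda^2\}^{2-q}\{\omega_2+(1-\omega_2)\lambda^2\}^{-1}.
\]
The gain of the main observers is therefore $S\,\Gamma(\xi,\omega)$, where
\[
\Gamma(\xi,\omega)=\sum_{o\text{ main}}\rho_\omega(\|P_o\xi\|)\,\psi_o(P_o\xi)\cdot R_o\xi .
\]
For every $\omega\in[0,1]^2$, the function $\rho_\omega$ is positive and non-increasing on $(0,\infty)$, while $\lambda^{2q-2}\rho_\omega(\lambda)$ is non-decreasing and equals one at $\lambda=1$. Hence the term of $o$ is $O(\|P_o\xi\|)$, uniformly in $\omega$. Setting it to zero when $P_o\xi=0$ makes $\Gamma$ continuous on the compact set $\{|\xi|=1\}\times[0,1]^2$.

We claim that $\Gamma(\xi,\omega)>0$ for all $\omega\in[0,1]^2$ when $\xi\in X_0$. By \eqref{eq:X0}, $\xi=[m;v]$ with $v\ne0$ and $m$ a corner or step mode. Put $Z=\zeta_1^{2q}+\zeta_2^{2q}$. In a corner mode, convexity of the $2q$-th power gives $2q\,\zeta_i^{2q-1}(\zeta_i-c\sigma_i)\ge\zeta_i^{2q}-c^{2q}$. Thus
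\[
\Gamma/\rho_\omega(\|v\|)\ \ge\ 3c^{2q}-\tfrac12Z+Z-2c^{2q}=c^{2q}+\tfrac12Z>0 .
\]
In a step mode with $c=0$, we have $\Gamma/\rho_\omega(\|v\|)=Z/2>0$. In a step mode with $c\ne0$, put $z=\bar v/c$ and $\vartheta=\rho_\omega(\|\hat f_tv\|)/\rho_\omega(\|v\|)$. Then
\[
\frac{\Gamma}{c^{2q}\rho_\omega(\|v\|)}\ \ge\ \phi(z)-\vartheta\,\phi(f_t(z))-3+\tfrac12|z-\mu_t|_\infty^{2q}.
\]
If $|z-\mu_t|_\infty\ge1+\eta$, this is positive by \eqref{eq:far} and $\phi\le0$. Otherwise, note that $\|\hat f_tv\|^2\le(1+\nu|f_t(z)|^2)\|v\|^2$. The monotonicity properties of $\rho_\omega$ and \eqref{eq:nu} then give $\vartheta\ge1-\eta$, and \eqref{eq:near} applies. This proves the claim.

The continuous function $\Pi(\xi)=\sum_gu_g(\xi)^{2q-2}r_g(\xi)^2$ is non-negative and vanishes exactly on $X_0$. By the claim and compactness, there are $\Lambda>0$ and $c_0>0$ such that
\begin{equation}\label{eq:margin}
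\Gamma(\xi,\omega)+\Lambda\,\Pi(\xi)\ge2c_0\qquad\text{for all }|\xi|=1,\ \omega\in[0,1]^2 .
\end{equation}

\emph{The guards.} Let $G$ be the number of guards, and take $h$ and $M$ from Lemma \ref{lem:stein} with $\delta=c_0/(\Lambda G)$. For a guard $g$, write $u=u_g(x)$, $r=r_g(x)$, $\hat u=\sqrt{1+u^2}$ and $W=(u^2/\hat u^2)^{q-1}$. Put
\[
d_{(g,i,\pm)}(Y)=\pm\Lambda\,W\hat u\;h_i\Big(\frac{b\pm r\mathbf e_i}{\hat u}\Big).
\]
This is analytic and does not depend on $k_{(g,i,\pm)}$. Since $u^2+r^2\le|x|^2$,
\begin{equation}\label{eq:comp}
\frac{W\hat u^2r^2}{\hat u^2+r^2+|b|^2}\ge u^{2q-2}r^2\rho(|x|,b),\qquad
W(u^2+r^2)\,\frac{\hat u^2+r^2}{\hat u^2+r^2+|b|^2}\le S .
\end{equation}
Apply Lemma \ref{lem:stein} at $(b/\hat u,r/\hat u)$, and then \eqref{eq:comp}. The 40 observers of $g$ together gain at least
\[
\Lambda W\,\frac{\hat u^2r^2-\delta r^4}{\hat u^2+r^2+|b|^2}\ \ge\ \Lambda S\,\{u_g(\xi)^{2q-2}r_g(\xi)^2-\delta\}.
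\]
For the cost, let $b'=b\pm r\mathbf e_i$. We have $W\hat u^2\le u^2$ and $|b|^2\le2|b'|^2+2r^2$. By Lemma \ref{lem:stein} and \eqref{eq:comp},
\[
d_{(g,i,\pm)}^2\le\Lambda^2M^2\,Wu^2\,\frac{\hat u^2}{\hat u^2+|b'|^2}
\le3\Lambda^2M^2\,Wu^2\,\frac{\hat u^2+r^2}{\hat u^2+r^2+|b|^2}\le3\Lambda^2M^2S .
\]

\emph{Conclusion.} By \eqref{eq:margin}, the total gain over $x\ne0$ is at least $(\Gamma+\Lambda\Pi-\Lambda G\delta)S\ge c_0S>0$. The total cost is at most $c_1S$ for some constant $c_1>0$. Over $x=0$, all $d_o$ vanish. Multiplying every $d_o$ by $c_0/c_1$ thus gives a non-zero analytic solution of \eqref{eq:vec}.
\end{proof}

\noindent Proof of Theorem \ref{th:fp}.
\begin{proof}
Given $\mathcal M$, form the estimator \eqref{eq:fp} from the transfer problem of Proposition \ref{prop:main}. If
\begin{equation}\label{eq:shape}
d(s_a)=d_a,\qquad d(s_a')=-d_a,\qquad d(J)=0,
\end{equation}
then $\E(d)=0$, and \eqref{eq:diff} gives $\V(e_0+d)-\V(e_0)=2p\sum_a(d_a^2-d_a\ell_a)$. So, if $\mathcal M$ is mortal, half of the analytic solution yields an analytic unbiased estimator that dominates $e_0$.

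Suppose $\mathcal M$ is immortal, and let $e_0+d$ be unbiased with variance nowhere above that of $e_0$. Each unit $a\in A$ has the coefficient of the HTE, so Lemma \ref{lem:orth} gives $d(s_a)+d(s_a')=0$. Then $\E(d)=0$ gives $d(J)=0$, so $d$ has the form \eqref{eq:shape}. For any fixed $(y_a)_{a\in A}$, the function $d_a=d(s_a)$ depends only on $(Y_j)_{j\in U_a}$, and these functions satisfy \eqref{eq:transfer}. By rigidity $d=0$, so $e_0$ is admissible among all unbiased estimators.

An algorithm for admissibility in any of the stated classes would therefore decide immortality, contrary to Proposition \ref{prop:kari}.
\end{proof}

\noindent Proof of Theorem \ref{th:bigs}.
\begin{proof}
Given $\mathcal M$, form the estimator \eqref{eq:weights} from the transfer problem of Proposition \ref{prop:main}. For any $(\mathcal B,y)$, put $Y_j=\sum_{\kappa:\,\beta_\kappa=\gamma_j}y_\kappa$. Let $\chi_a(s_{a,\sigma})=\sigma_1\cdots\sigma_n$, and let $\chi_a=0$ on all other samples.

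We first show that a function of the sample is orthogonal to all $I_\gamma$, $\gamma\in\mathcal G$, if and only if it is a linear combination of the $\chi_a$. The family $\mathcal G$ is closed under taking non-empty subsets. By inclusion and exclusion, the $I_\gamma$ therefore span the same space as the indicators $\mathbf 1\{\gamma\subseteq s\}$, $\gamma\in\mathcal G$. If $\gamma\in\mathcal G$ lies in some $s_{a,\sigma}$, then $|\gamma|<n$ and one sign is left free. So $\sum_{s\supseteq\gamma}\chi_a(s)=0$ for all $\gamma\in\mathcal G$.

Conversely, suppose $\sum_{s\supseteq\gamma}d(s)=0$ for all $\gamma\in\mathcal G$. Taking $|\gamma|=n$ shows that $d$ vanishes off the block samples. Removing one element from a block sample leaves a member of $\mathcal G$, as $n\ge2$, which lies in exactly two block samples. Thus $d(s_{a,\sigma})$ changes sign whenever one $\sigma_l$ does, and $d$ is a combination of the $\chi_a$.

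Each $w^M_\beta$ is a linear combination of the $I_{\{i\}}$, and all singletons belong to $\mathcal G$. Hence $\chi_a$ is orthogonal to everything in \eqref{eq:weights} except the indicator of $s_a^+$, and $\E(\chi_ae_0)=\epsilon p\,\ell_a(Y)$. Also $\E(\chi_a)=0$ and $\E(\chi_a^2)=2^np$, and the $\chi_a$ have disjoint supports. Consequently, if
\begin{equation}\label{eq:dchi}
d=-\epsilon\,2^{1-n}\sum_ad_a\chi_a ,
\end{equation}
then $\E(d)=0$ and
\begin{equation}\label{eq:var}
\V(e_0+d)-\V(e_0)=2^{2-n}\epsilon^2p\sum_a\{d_a^2-d_a\ell_a(Y)\}.
\end{equation}

ii) Let $\mathcal M$ be mortal, and insert half of the analytic solution into \eqref{eq:dchi}. Every sample $s_{a,\sigma}$ meets $\gamma_j$ for all $j\in U_a$, so $d_a(Y)$ can be calculated from its data. Thus $d$ is an estimator given ancestry knowledge. It is analytic, and it is zero-invariant because it depends only on observed totals and $d_a(0)=0$. Every $Y\in\R^J$ arises from some $(\mathcal B,y)$. By \eqref{eq:var}, $e_0+d\in D^{**}$ dominates $e_0$.

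i) Let $\mathcal M$ be immortal, and let $e_0+d\in D$ have variance nowhere above that of $e_0$. By Lemma \ref{lem:orth}, $d$ has the form \eqref{eq:dchi} at every $(\mathcal B,y)$. Here $d_a$ is a fixed multiple of $d(s_a^-)$.

Fix any $(\mathcal B^*,y^*)$, with totals $Y^*$, and choose unused labels $\kappa_j$ for $j\in J$. Given $Y\in\R^J$, enlarge $(\mathcal B^*,y^*)$ as follows: for each $j$ with $Y_j\ne Y_j^*$, add the unit $\kappa_j$ with ancestor set $\gamma_j$ and value $Y_j-Y^*_j$. The enlarged population has totals $Y$. Let $d_a(Y)$ be the value of $d_a$ there.

The sample $s_a^-$ meets $\gamma_j$ only if $j\in U_a$, so $d_a(Y)$ depends only on $(Y_j)_{j\in U_a}$. By \eqref{eq:var}, these functions solve the transfer problem, and by rigidity they vanish. At $Y=Y^*$ no unit is added, so $d=0$ at $(\mathcal B^*,y^*)$. This population was arbitrary, and hence $e_0$ is admissible in $D$.

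The last assertion follows from i), ii) and Proposition \ref{prop:kari}.
\end{proof}

\noindent Proof of Proposition \ref{prop:pos}.
\begin{proof}
Double the transfer problem by using the index set $J\times\{+,-\}$, the subsets $U_a\times\{+,-\}$ and the forms $\ell_a(Y^+-Y^-)$. Build \eqref{eq:weights} from the doubled problem. If $\mathcal M$ is mortal, the functions $d_a(Y^+-Y^-)$ give a dominating estimator as before, since $Y^+-Y^-$ takes every value on non-negative populations.

Let $\mathcal M$ be immortal. Suppose that, on non-negative populations, $e_0+d$ is unbiased with variance nowhere above that of $e_0$. The proof of Lemma \ref{lem:orth} still gives $\E(dI_\gamma)\le0$ for $\gamma\in\mathcal G$. For $1\le k<n$ the sum $\sum_{|\gamma|=k}I_\gamma$ is constant, so equality holds whenever $|\gamma|<n$. By inclusion and exclusion, $\sum_{s\supseteq\gamma}d(s)=0$ for $|\gamma|<n$, and $(-1)^nd(s)\ge0$ for every sample $s$ that is not a block sample.

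Such a sample contains two elements that lie together in no block sample. Since $n\ge3$, it has a subset $\gamma$ of size $n-1$ that contains both. All terms of $\sum_{s\supseteq\gamma}d(s)=0$ then have the same sign, so they vanish. Hence $d$ is supported on the block samples, and \eqref{eq:dchi} follows as before.

Finish as in part i) of the previous proof. To change $Y_j^+-Y_j^-$, add a unit of positive value with ancestor set $\gamma_{(j,+)}$ or $\gamma_{(j,-)}$, according to the sign of the change.
\end{proof}

\noindent Proof of Corollary \ref{cor}.
\begin{proof}
i) On a given frame, $L$ is a finite-dimensional affine family. The variance of a member is a polynomial in its coefficients and in the totals belonging to the finitely many ancestor sets. Admissibility of a rational estimator in $L$ is therefore a first-order sentence about the real field, which is decidable (Tarski, 1951). Admissibility in $D^{**}$ implies admissibility in $L$. If the converse held for all positive rational HT-type estimators, their admissibility in $D^{**}$ would be decidable, contrary to Theorem \ref{th:bigs}.

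ii) A system is mortal exactly when, for some $k$, it has no orbit with $k$ points. For each $k$ this is checked by finitely many rational linear programs, so the mortal systems can be enumerated. By Theorem \ref{th:bigs}, an enumeration of the admissible estimators would give one of the immortal systems. The two enumerations together would decide immortality. Finally, the theorems of a computably axiomatised theory can be enumerated.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aronow, P. M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

Aubrun, N. and Kari, J. (2013). Tiling problems on Baumslag-Solitar groups. arXiv:1309.1266.

Birnbaum, Z. W. and Sirken, M. G. (1965). Design of sample surveys to estimate the prevalence of rare diseases: three unbiased estimates. \emph{Vital and Health Statistics}, Ser.\ 2, No.\ 11.

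Blondel, V. D., Bournez, O., Koiran, P., Papadimitriou, C. H. and Tsitsiklis, J. N. (2001). Deciding stability and mortality of piecewise affine dynamical systems. \emph{Theoret. Comput. Sci.} 255, 687--696.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \emph{Ann. Math. Statist.} 42, 855--903.

Cohen, A. (1966). All admissible linear estimates of the mean vector. \emph{Ann. Math. Statist.} 37, 458--463.

Duanmu, H., Roy, D. M. and Schrittesser, D. (2021). Admissibility is Bayes optimality with infinitesimals. arXiv:2112.14257.

Garc\'ia-Segador, P. and Zhang, L.-C. (2024). On admissibility in bipartite incidence graph sampling. arXiv:2409.07970.

Godambe, V. P. (1955). A unified theory of sampling from finite populations. \emph{J. Roy. Statist. Soc. B} 17, 269--278.

Godambe, V. P. (1960). An admissible estimate for any sampling design. \emph{Sankhy\=a} 22, 285--288.

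Godambe, V. P. and Joshi, V. M. (1965). Admissibility and Bayes estimation in sampling finite populations, I. \emph{Ann. Math. Statist.} 36, 1707--1722.

Hooper, P. K. (1966). The undecidability of the Turing machine immortality problem. \emph{J. Symbolic Logic} 31, 219--234.

Horvitz, D. G. and Thompson, D. J. (1952). A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.} 47, 663--685.

James, W. and Stein, C. (1961). Estimation with quadratic loss. \emph{Proc. Fourth Berkeley Symp.} 1, 361--379.

Joshi, V. M. (1971). Admissibility of arbitrary estimates as unbiased estimates of their expectations in a finite population. \emph{Ann. Math. Statist.} 42, 839--841.

Kari, J. (2008). On the undecidability of the tiling problem. In \emph{SOFSEM 2008}, Lecture Notes in Comput. Sci. 4910, 74--82.

Karwa, V. and Airoldi, E. M. (2023). On the admissibility of Horvitz-Thompson estimator for estimating causal effects under network interference. arXiv:2312.01234.

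LaMotte, L. R. (1982). Admissibility in linear estimation. \emph{Ann. Statist.} 10, 245--255.

Patone, M. and Zhang, L.-C. (2020). Incidence weighting estimation under bipartite incidence graph sampling. arXiv:2004.04257.

Roy, J. and Chakravarti, I. M. (1960). Estimating the mean of a finite population. \emph{Ann. Math. Statist.} 31, 392--398.

Samet, D. (1998). Common priors and separation of convex sets. \emph{Games Econom. Behav.} 24, 172--174.

Stein, C. (1955). A necessary and sufficient condition for admissibility. \emph{Ann. Math. Statist.} 26, 518--522.

Tarski, A. (1951). \emph{A Decision Method for Elementary Algebra and Geometry}, 2nd ed. University of California Press.

Zhang, L.-C. (2021). \emph{Graph Sampling}. CRC Press.
\par\endgroup

\end{document}
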